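# One Local Optimum Does Not Make Default Orderings Easy to Learn, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner and Schuurmans' OptAcc algorithm uses sample queries to find an ordering of $n$ defaults whose expected accuracy no single move improves by more than $\epsilon$. Can an efficient learner also come within $\epsilon$ of the accuracy of a true local optimum? We show that, unless NP = RP, no polynomial-time learner that returns an ordering can do so, for any fixed $\epsilon<1$. It cannot even guarantee 1% accuracy when there is exactly one local optimum, that optimum is at least 99% accurate, and every ordering can climb to it in at most $2n$ moves. We also determine the exponent of the sample cost. Suppose every other ordering has a move that gains more than $\theta$, and allow time polynomial in $1/\theta$ and the size of the theory. Then $O(\theta^{-2}n\log n)$ samples suffice to find the optimum. Unless NP = RP, the exponent 2 cannot be lowered, even to reach 1% accuracy and even with an arbitrary polynomial factor in the size. With unlimited time, $O(n\log n)$ samples suffice for that goal, whatever $\theta$ is.

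## 1 Introduction

Two defaults may propose opposite answers to the same query. A priority ordering settles each such dispute, and some orderings settle them correctly more often than others. Greiner and Schuurmans [GS94] proposed learning the ordering from sample queries. As the best ordering is NP-hard to find, their OptAcc algorithm hill-climbs, moving one default at a time. They prove that, with high probability, it stops at an *$\epsilon$-local optimum*: an ordering that no single move improves by more than $\epsilon$.

Their abstract describes the resulting accuracy as "within $\epsilon$ of a local optimum". Read literally, this is a different guarantee. Consider $k$ equally likely queries, each with its own pair of defaults, one right and one wrong. An ordering that ranks every wrong default above its partner has accuracy 0, and is an $\epsilon$-local optimum once $k\ge 1/\epsilon$. Yet every true local optimum has accuracy 1.

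That example is easily repaired, by using a finer tolerance or by making several moves at once. One might therefore hope to strengthen OptAcc until it meets the literal guarantee. The NP-hardness of global optimization does not rule this out, since the learner need only compete with the *worst* local optimum.

This paper shows that no such strengthening exists unless NP = RP. The hard instances are propositional Horn theories with two literals per clause, and their landscapes are very favorable to hill-climbing. There is one local optimum, it is almost perfectly accurate, and a short uphill path leads to it from everywhere. Nevertheless, an efficient learner cannot guarantee even a small constant accuracy until it has roughly enough samples to measure the individual steps of that path. If the steps have size about $\theta$, this means $\theta^{-2}$ samples, and the exponent is tight.

Section 2 gives the definitions. Section 3 describes the construction and states the results, which are proved in the appendix. Section 4 discusses their scope. We first place them among earlier work.

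**Related Research:** Three lines of work are close to ours.

(1) Finding a *globally* good ordering is known to be hard. Exact optimization is NP-complete [GS94, §2.2], and Schmitt and Martignon [SM06] prove inapproximability for orderings of cues. Feldman et al. [FGRW12] obtain an NP-hard gap of $1-\eta$ versus $1/2+\eta$ that applies to decision lists. Under the Unique Games Conjecture, ordering problems of bounded arity are approximation resistant [GHM+11]. These results place no restriction on local optima. They also concern explicitly given distributions, for which our instances would be easy.

(2) For explicitly given objectives, Orlin, Punnen and Schulz [OPS04] compute approximate local optima efficiently. Klauck [Kla96] studies the criterion we use, approximating the value of the worst local optimum, and proves it hard for several weighted problems unless P = PLS. Such problems cannot be NP-hard unless NP = coNP [JPY88], and they become easy when the weights are polynomially bounded. Our objective is known only through samples. This allows hardness from NP ≠ RP, with a unique local optimum and steps of inverse-polynomial size. Kornowski, Padmanabhan and Shamir [KPS24] prove an oracle lower bound in a similar spirit for local algorithms on nonsmooth continuous functions. We place no locality restriction on the learner.

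(3) Decatur, Goldreich and Ron [DGR00] showed, under cryptographic assumptions, that efficient learners can need extra samples. Blanc, Koch, Strassle and Tan [BKST25] based such tradeoffs on NP-hardness, by encoding a witness in the data so that a small sample can be simulated without it. We use the same general idea. Their concept classes are built for the purpose, and their polynomial sample bounds assume exponential hardness. We treat an existing learning problem, obtain polynomial bounds from NP ≠ RP alone, and control the entire landscape. On the other hand, their bounds hold for any output representation, while ours requires the output to be an ordering.

Two ingredients of our construction also have precedents. The "main" queries adapt the connection between label cover and red-blue set cover [CDKM00]. Keeping two copies of a gadget, so that the idle one can be rearranged freely, is a device from PLS-completeness proofs [Kre89, SY91].

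## 2 Framework

This section recalls the model of [GS94], defines the learning task, and states the published results that we use.

### 2.1 Orderings and Their Accuracy

A default theory $\langle\mathcal F,\mathcal H\rangle$ consists of facts $\mathcal F$ and $n\ge2$ hypotheses $\mathcal H$. An ordering $\Upsilon$ of $\mathcal H$ answers a query using the first hypothesis that is consistent with $\mathcal F$ and, together with $\mathcal F$, entails an answer.

We need only *flat* theories. Here the hypotheses and queries are distinct propositional atoms, and the correct answer to every query is Yes. Each query $q$ has two disjoint sets $R_q,W_q\subseteq\mathcal H$, not both empty, of "right" and "wrong" hypotheses. The facts are

$$h\Rightarrow q\quad(h\in R_q),\qquad\qquad h\Rightarrow\neg q\quad(h\in W_q).$$

Each $\mathcal F\cup\{h\}$ is consistent. It entails $q$ exactly when $h\in R_q$, and $\neg q$ exactly when $h\in W_q$. We say that the members of $R_q\cup W_q$ *occur* in $q$, and that the first of them in $\Upsilon$ *decides* $q$. Given a query distribution $P$, the expected accuracy is

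$$C[\Upsilon]=\Pr_{q\sim P}[\,\text{the hypothesis that decides } q \text{ is in } R_q\,].$$

The *size* $s$ of the theory is its total number of hypotheses, queries and facts.

### 2.2 Unimodal Distributions

A *move* takes one hypothesis and reinserts it earlier in the ordering; these are OptAcc's transformations $\tau_{i,j}$ with $i<j$. An ordering is a *$\theta$-local optimum* if no move raises $C$ by more than $\theta$. It is a *local optimum* if no move raises $C$ at all.

Call $P$ *$\theta$-unimodal* if it has exactly one $\theta$-local optimum, its *peak*. The peak is then also the only local optimum and the only global optimum.

We ask very little of a learner. Fix $\eta\in(0,1/3]$. An *$\eta$-learner* receives a flat theory, a number $\theta$ with $1/\theta$ a positive integer, and independent query/answer samples from an unknown $P$. Whenever $P$ is $\theta$-unimodal and its peak has accuracy at least $1-\eta$, the learner must return, with probability at least $\eta$, an ordering of accuracy at least $\eta$. It is *efficient* if it runs in time polynomial in $s$ and $1/\theta$.

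### 2.3 Results from Complexity Theory

A *label cover* instance $I$ is a bipartite graph $(V,X,E)$ without isolated vertices, together with alphabets $A,B$ and a map $\pi_{vx}:A\to B$ for each edge. A labeling $w$ maps $V$ to $A$ and $X$ to $B$. It satisfies the edge $(v,x)$ if $\pi_{vx}(w(v))=w(x)$. Let $\mathrm{val}(I)$ be the largest fraction of edges that a labeling satisfies.

**Fact 1** [AS98, ALM+98]. *There are a rational $\gamma\in(0,1)$ and a polynomial-time map from Boolean circuits to nonempty CNF formulas with three literals per clause, with the following properties. Satisfiable circuits map to satisfiable formulas. Unsatisfiable circuits map to formulas in which every assignment falsifies at least a $\gamma$ fraction of the clauses.*

**Fact 2** [ALM+98, Raz98]. *For every $\sigma>0$ there are fixed alphabets for which it is NP-hard to distinguish $\mathrm{val}(I)=1$ from $\mathrm{val}(I)\le\sigma$.*

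**Fact 3** [VV86]. *A randomized polynomial-time procedure maps any circuit $\psi_0$ with $N$ inputs to a circuit $\psi$ on the same inputs, all of whose solutions satisfy $\psi_0$. If $\psi_0$ is satisfiable, then $\psi$ has exactly one solution with probability $\Omega(1/N)$.*

## 3 The Lower Bound

We build two distributions. The first, $P_0$, can be computed from a label cover instance. The second, $P_\theta$, is a slight tilt of $P_0$ toward an ordering $\Upsilon^*$ that encodes a solution. A learner with too few samples cannot tell them apart.

The difficulty is that an undetectable tilt cannot be relied on to lift a climber out of a dip. We therefore arrange that, under $P_0$ itself, *every* ordering has a non-descending path to $\Upsilon^*$. We must do so without knowing the solution.

The construction has three families of queries.

- *Main* queries carry nearly all the probability, and reward label hypotheses that agree with one another. Even the intended labels make a few errors, so promoting one could lower the accuracy. We add *guards* that make exactly those errors first. Behind the intended guards, the intended labels can be promoted at no cost.
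- *Test* queries pay for promoting the intended guards. Each guard makes claims about the solution, and earns its full reward only if the literals ranked above it prove those claims.
- *Comparison* queries carry the tilt.

**Parameters.** For rational $\eta$, put

$$\lambda=\eta/4,\qquad p=\lambda\gamma/96,\qquad \sigma=p\lambda .$$

Let $I$ be an instance from Fact 2, and let $\mu(x)$ be the fraction of edges that meet $x\in X$. Let $\psi$ be a circuit whose inputs encode labelings, and which accepts only labelings that satisfy every edge.

A *test* of $x$ is a triple $t=(x,D,k)$, with $D\subseteq B$ and a *color* $k\in\{0,1\}$. Its formula $\varphi_t$ is obtained by applying Fact 1 to the circuit "$\psi(w)$ and $w(x)\in D$". Different tests use disjoint variables.

**Hypotheses.** There are three kinds:

- a *label* $\ell_{v,a}$ for each $v\in V$ and $a\in A$;
- a *guard* $g_{x,b,k}$ for each $x\in X$, $b\in B$ and color $k$;
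- two *literals* $y,\bar y$ for each variable of each $\varphi_t$. As hypotheses, these are unrelated atoms.

Let $G_x$ consist of the guards of $x$ together with all the labels. For $t=(x,D,k)$, split $G_x$ into the *claimants* $Y_t=\{g_{x,b,k}:b\in D\}$ and the rest, $Z_t=G_x\setminus Y_t$.

**Main queries.** Draw a uniform edge $(v,x)$. Draw $S\subseteq B$ by including each element independently with probability $p$. The query has

$$R=\{\ell_{v,a}:\pi_{vx}(a)\notin S\},$$

$$W=\{\ell_{u,a}:(u,x)\in E,\ \pi_{ux}(a)\in S\}\ \cup\ \{g_{x,b,k}:b\in S,\ k\in\{0,1\}\}.$$

**Test queries.** Draw $x\sim\mu$ and a uniform test $t$ of $x$. Draw a uniform clause of $\varphi_t$, and let $y$ be a uniform one of its three literals, with complement $\bar y$. Ask one of these four queries, uniformly:

| | $R$ | $W$ |
|---|---|---|
| (a) | $Z_t\cup\{\text{literals of the clause}\}$ | $Y_t$ |
| (b) | $Z_t\cup\{y,\bar y\}$ | $Y_t$ |
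| (c) | $Y_t$ | $Z_t\cup\{y\}$ |
| (d) | $Y_t$ | $Z_t\cup\{\bar y\}$ |

**Comparison queries.** Draw a uniform ordered pair $(h,h')$ of distinct hypotheses. The query $q_{h,h'}$ has $R=\{h\}$ and $W=\{h'\}$.

Each outcome of these draws has its own query atom. As the alphabets are fixed, the theory has polynomial size. The distribution $P_0$ mixes the three families with weights $1-2\lambda$, $\lambda$ and $\lambda$. Every ordering answers exactly half of the comparison queries correctly, so its accuracy under $P_0$ is

$$C_0=(1-2\lambda)\,C_{\rm main}+\lambda\, C_{\rm test}+\lambda/2, \tag{1}$$

where $C_{\rm main}$ and $C_{\rm test}$ are its accuracies on the first two families. Figure 1 shows how a learner would be used to decide label cover. The tilted distribution appears only in the analysis.

> **Algorithm Decide**$(I)$
> 1. Apply Fact 3 to the circuit "$w$ satisfies every edge of $I$", obtaining $\psi$.
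> 2. Build the theory and the distribution $P_0$ from $I$ and $\psi$.
> 3. Run the learner on samples from $P_0$, with a sufficiently small $\theta=1/\mathrm{poly}(s)$. Reject if it exceeds its time or sample bound, or returns no ordering.
> 4. Accept if and only if its ordering $\Upsilon$ has $C_{\rm main}[\Upsilon]\ge 2\lambda$.

**Fig. 1.** The reduction.

**Theorem 1.** *Fix $\eta\in(0,1/3]$ and $\alpha\in(0,2]$. An efficient $\eta$-learner that draws at most $\mathrm{poly}(s)\cdot\theta^{-(2-\alpha)}$ samples exists if and only if* NP = RP. *This remains true if the learner need only succeed when every ordering can reach the peak in at most $2n$ moves, each gaining more than $\theta$.*

**Corollary 2.** *Fix any $\epsilon,\delta\in(0,1)$. Unless* NP = RP, *no learner running in time $\mathrm{poly}(s)$ returns, for every flat theory and distribution and with probability at least $1-\delta$, an ordering whose accuracy is at most $\epsilon$ below that of the worst local optimum.*

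The following routine bounds show that the exponent 2 is exact, and that the obstacle is computational.

**Proposition 3.** *For fixed $\eta$, there is an efficient $\eta$-learner that draws $O(\theta^{-2}n\log n)$ samples. There is also an $\eta$-learner, with unrestricted running time, that draws $O(n\log n)$ samples.*

## 4 Issues and Extensions

This section considers what the results mean for OptAcc, other sets of transformations, and what remains unproved.

### 4.1 How Far OptAcc Can Be Improved

Run with tolerance $\theta$ and constant confidence, OptAcc draws $O(\theta^{-3}\log(n/\theta))$ samples. Its output is then at least as accurate as the worst $\theta$-local optimum. The algorithm behind Proposition 3 lowers the exponent from 3 to 2, at the price of a factor of about $n$.

Theorem 1 shows that, unless NP = RP, no efficient algorithm lowers it further. This holds even if the algorithm may fall 0.98 short of the worst $\theta$-local optimum, and may fail 99% of the time. None of this contradicts the theorem of [GS94]. Rather, its notion of an $\epsilon$-local optimum cannot be replaced by closeness to a true one.

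### 4.2 Both Complications Are Needed

Greiner and Schuurmans identify two obstacles: the distribution is unknown, and optimization is intractable. On our instances, either alone is harmless. Given the distribution, hill-climbing reaches the peak in at most $1/\theta$ moves. Given unlimited time, a sample of size independent of $\theta$ yields an accurate ordering.

### 4.3 Other Transformations

Adding transformations can only remove local optima, and it never removes the global one. Our distributions therefore remain unimodal under any neighborhood on orderings that includes the forward moves, so the lower bounds continue to hold. This covers backward moves, exchanges and block moves.

### 4.4 Limitations

The lower bounds concern learners that return an ordering of the given hypotheses. They say nothing about learners that may rewrite the theory. We have not determined the best dependence on $n$, and the proof does not cover the smaller neighborhood of adjacent exchanges.

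## 5 Conclusion

Hill-climbing is usually blamed for failing when a landscape has poor local optima. For orderings of defaults learned from samples, removing all of them does not suffice. Unless NP = RP, an efficient learner facing a single, nearly perfect peak needs essentially $\theta^{-2}$ samples in the worst case to achieve any constant accuracy. Up to a factor of $n\log n$, that many samples already find the peak exactly.

## A Proofs

Lemma 4 bounds the accuracy when $I$ has small value. Lemmas 5–7 describe the landscape when $\psi$ has a unique solution. We then prove the three results of Section 3.

### A.1 Main Queries

**Lemma 4.** *Every ordering has $C_{\rm main}\le \mathrm{val}(I)/p$.*

**Proof.** For each $v$, let $\ell_{v,a(v)}$ be the first of $v$'s labels in the ordering. Fix $x$, and list its neighbors $v$ in the order in which the hypotheses $\ell_{v,a(v)}$ appear. Let $b_1,b_2,\dots$ be the distinct values $\pi_{vx}(a(v))$, in order of first appearance. Let $f_i(x)$ be the fraction of neighbors with value $b_i$.

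Consider the query $(v,x,S)$, where $v$ has value $b_i$. If $b_j\in S$ for some $j\le i$, then $W$ contains some $\ell_{u,a(u)}$ that comes no later than $\ell_{v,a(v)}$. This hypothesis precedes every member of $R$, so the answer is wrong. The accuracy given $x$ is therefore at most

$$\sum_i f_i(x)(1-p)^i\ \le\ \frac1p\max_i f_i(x).$$

Now label each $v$ by $a(v)$, and each $x$ by its most frequent value. This satisfies a fraction $\sum_x\mu(x)\max_i f_i(x)$ of the edges, which is at most $\mathrm{val}(I)$. □

### A.2 Test Queries

Fix an ordering. The *leader* of $x$ is the first member of $G_x$. A test $t$ of $x$ is *active* if the leader is in $Y_t$, and *idle* otherwise. Define:

- $L_t$, the set of literals of $\varphi_t$ that precede the leader;
- $\mathrm{miss}_t$, the fraction of clauses of $\varphi_t$ with no literal in $L_t$;
- $\mathrm{both}_t$, the probability that $y,\bar y\in L_t$, with $y$ drawn as in a test query.

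**Lemma 5.** *The accuracy given $t$ is $1/2$ if $t$ is idle, and $(3-\mathrm{miss}_t-\mathrm{both}_t)/4$ if $t$ is active. If $\varphi_t$ is unsatisfiable, then $\mathrm{miss}_t+\mathrm{both}_t\ge\gamma/3$.*

**Proof.** All of $G_x$ occurs in every query of $t$. Each such query is thus decided by a member of $L_t$ if one occurs in it, and by the leader otherwise.

If $t$ is idle, then (a) and (b) are always answered correctly, and (c) and (d) never are. If $t$ is active, then (a) is correct exactly when the clause meets $L_t$. Among (b), (c) and (d), one is correct if both $y$ and $\bar y$ are in $L_t$, and two are correct otherwise. This gives the stated accuracies.

For the last claim, take an assignment that makes true every literal of $L_t$ whose complement is not in $L_t$. A falsified clause either misses $L_t$, or contains a literal that lies in $L_t$ together with its complement. Hence $\gamma\le\mathrm{miss}_t+3\,\mathrm{both}_t$, by Fact 1. □

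For the rest of A.2 and in A.3, assume that $\psi$ has exactly one solution, $w$. Then $\varphi_{(x,D,k)}$ is satisfiable exactly when $w(x)\in D$. Fix a satisfying assignment for each satisfiable $\varphi_t$, and call the literals it makes true *good*. Also call the guards $g_{x,w(x),k}$ of both colors, and the labels $\ell_{v,w(v)}$, *good*.

Let $\Lambda_x$ be the test accuracy given $x$, so that $C_{\rm test}=\sum_x\mu(x)\Lambda_x$.

**Lemma 6.**

1. *Always, $\Lambda_x\le 9/16$.*
2. *Equality holds if the leader of $x$ is a good guard and, for each active test $t$ of $x$, the set $L_t$ consists of exactly the good literals of $\varphi_t$.*
3. *If the leader of $x$ is not a good guard, then $\Lambda_x\le 9/16-\gamma/96$.*

**Proof.** If the leader is a label, every test of $x$ is idle, and $\Lambda_x=1/2\le 9/16-\gamma/96$.

If the leader is $g_{x,b,k}$, the active tests are those of color $k$ with $b\in D$. These are a quarter of the tests of $x$. By Lemma 5,

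$$\Lambda_x\le\tfrac34\cdot\tfrac12+\tfrac14\cdot\tfrac34=\tfrac9{16},$$

with equality under the conditions of Part 2. If $b\ne w(x)$, then an eighth of the tests of $x$ are active and have $w(x)\notin D$. Each has accuracy at most $3/4-\gamma/12$, which proves Part 3. □

### A.3 The Landscape

Let $\Upsilon^*$ list the good literals, then the good guards, then the good labels, and then everything else, with an arbitrary fixed order inside each group. Consider a main query with $w(x)\notin S$. No good hypothesis is in $W$, as $w$ satisfies every edge, and $\ell_{v,w(v)}\in R$. So $\Upsilon^*$ answers it correctly, and

$$C_{\rm main}[\Upsilon^*]\ge 1-p. \tag{2}$$

Call the good literals and good guards *key* hypotheses. Let $r(h)$ be the position of $h$ in $\Upsilon^*$, plus $n^2$ if $h$ is not key. Define

$$\Phi[\Upsilon]=\sum_{h\text{ precedes }h'\text{ in }\Upsilon}\bigl(r(h')-r(h)\bigr).$$

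Moving $h$ forward past a set $J$ of hypotheses changes $\Phi$ by

$$2\sum_{h'\in J}\bigl(r(h')-r(h)\bigr). \tag{3}$$

**Lemma 7.** *Every ordering can be taken to $\Upsilon^*$ by at most $2n$ moves, each of which raises $\Phi$ by at least 2 and does not lower $C_0$.*

**Proof.** The *front* of an ordering is its longest prefix of key hypotheses. Say that $x$ is *settled* if the front contains a guard of $x$. In that case the leader of $x$ lies in the front and is a good guard. Note that moving $h$ affects only queries in which $h$ occurs. We give a suitable move from each $\Upsilon\ne\Upsilon^*$.

*Case 1: some $x$ is not settled.* We will move a key hypothesis from outside the front to the position just after the front. This lengthens the front. The move passes at least one non-key hypothesis, whose term in the sum in (3) is at least $n^2+1$. There are at most $n-2$ other terms, each at least $-(n-1)$. So $\Phi$ rises by at least 2.

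Choose a color $k$ such that the leader of $x$ is not a guard of color $k$. All the tests $(x,D,k)$ are then idle.

(1a) Suppose some good literal of one of these tests lies outside the front. Move it. Apart from comparison queries, it occurs only in queries of its own test, which stays idle. By (1) and Lemma 5, $C_0$ is unchanged.

(1b) Otherwise, move $g=g_{x,w(x),k}$. The old front contains no member of $G_x$, so $g$ becomes the leader of $x$. The old front contains all the good literals of the newly active tests, and no literal that is not good. Hence $\Lambda_x$ becomes $9/16$, by Lemma 6. No other $\Lambda_{x'}$ changes. The main queries in which $g$ occurs are those at $x$ with $w(x)\in S$. They have probability $p\,\mu(x)$ within their family. There are two possibilities.

- The old leader was a good guard. It belongs to $W$ in each of those queries and preceded every label, so they were already answered wrongly. Neither $C_{\rm main}$ nor $\Lambda_x$ falls.
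- The old leader was not a good guard. By Lemma 6, $\lambda C_{\rm test}$ rises by at least $\lambda\mu(x)\gamma/96=p\,\mu(x)$. This covers any loss on the main queries.

*Case 2: every $x$ is settled.* Let $i$ be the first position at which $\Upsilon$ differs from $\Upsilon^*$. Move the $i$th hypothesis $h$ of $\Upsilon^*$ to position $i$. Every hypothesis passed has larger $r$, so $\Phi$ rises by at least 2. We check $C_0$ for each kind of $h$.

(2a) $h$ is a good literal of a test $t$. The leader lies in the front, so $L_t$ contains only good literals. The move either leaves $L_t$ unchanged or adds $h$ to it. Thus $\mathrm{both}_t$ stays 0 and $\mathrm{miss}_t$ does not grow. No other test and no main query is affected.

(2b) $h$ is a good guard of $x$. As $x$ was settled, the main queries in which $h$ occurs were already answered wrongly. If $h$ is the leader after the move, the literals before it are exactly the good ones, so $\Lambda_x$ takes its maximum value. Otherwise the leader and all the sets $L_t$ are unchanged.

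(2c) $h$ is a good label. All good guards precede position $i$, so no test query is affected. For the same reason, $h$ can come to decide a main query $(v,x,S)$ only if $w(x)\notin S$. Then $h\notin W$, so the new answer is correct.

(2d) $h$ is not good. Some good hypothesis occurs in every main query and every test query, and all good hypotheses precede position $i$. So $C_0$ is unchanged.

Case 1 can apply at most $n$ times in a row, as it lengthens the front. A move from Case 2 removes nothing from the front, so every $x$ stays settled. It also lengthens the prefix shared with $\Upsilon^*$, so at most $n$ such moves follow. □

For $0<\theta\le\lambda/(2n^4)$, define $P_\theta$ by

$$P_\theta[q_{h,h'}]=\frac{\lambda}{n(n-1)}+\theta\bigl(r(h')-r(h)\bigr),$$

with $P_\theta=P_0$ on all other queries. This is a distribution, since the perturbations cancel in pairs and $|r(h')-r(h)|\le 2n^2$. The accuracy under $P_\theta$ is $C_\theta=C_0+\theta\Phi$.

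Each move in Lemma 7 therefore raises $C_\theta$ by at least $2\theta$, so no ordering other than $\Upsilon^*$ is a $\theta$-local optimum. A global optimum is always a $\theta$-local optimum. Hence **$P_\theta$ is $\theta$-unimodal with peak $\Upsilon^*$**, and it has the short paths described in Theorem 1. By (2),

$$C_\theta[\Upsilon^*]\ge(1-2\lambda)(1-p)\ge1-\eta .$$

Finally, the two distributions are close:

$$\mathrm{KL}(P_\theta\|P_0)\ \le\ \sum_q\frac{(P_\theta[q]-P_0[q])^2}{P_0[q]}\ \le\ n^2\cdot\frac{(2n^2\theta)^2}{\lambda/n^2}\ =\ \frac{4n^8\theta^2}{\lambda}.$$

By Pinsker's inequality, the total variation distance between samples of size $m$ satisfies

$$d_{TV}(P_\theta^m,P_0^m)\le n^4\theta\sqrt{2m/\lambda}. \tag{4}$$

### A.4 Proofs of the Results

**Proof of Proposition 3.** By Hoeffding's inequality and a union bound, $\lceil\ln(12\,n!)/(2\beta^2)\rceil$ samples estimate the accuracies of all $n!$ orderings to within $\beta$, with probability at least $5/6$.

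For the first learner, take $\beta=\theta/4$, and climb on this one sample while some move gains more than $\theta/2$ empirically. There are at most $2/\theta$ climbs. If the estimates are accurate, no move from the final ordering gains more than $\theta/2+2\beta=\theta$. That ordering is thus the peak.

For the second learner, take $\beta=\eta/2$ and return an empirically best ordering. If the estimates are accurate, its accuracy is at least $1-2\eta\ge\eta$. □

**Proof of Theorem 1.** If NP = RP, an empirically best ordering can be found in randomized polynomial time with error at most $1/6$, by the usual reduction from search to decision. The second learner of Proposition 3 is then efficient, and its sample size does not depend on $\theta$.

Conversely, suppose an efficient $\eta$-learner draws at most $m=\lfloor s^\kappa\theta^{\alpha-2}\rfloor$ samples, for a constant $\kappa$. Decreasing $\eta$ only weakens the demands on it, so assume $\eta$ is rational. The right side of (4) is at most $n^4\sqrt{2s^\kappa\theta^\alpha/\lambda}$. As $n\le s$, we can choose an integer $1/\theta$, polynomial in $s$, so that this is at most $\eta/4$ and $\theta\le\lambda/(2n^4)$.

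Run Decide with this $\theta$. The probabilities of $P_0$ are explicit rationals. We can therefore generate the whole sample from fair coins to within total variation $\eta/4$, and evaluate $C_{\rm main}$ exactly, in polynomial time.

If $\mathrm{val}(I)\le\sigma$, Lemma 4 gives $C_{\rm main}\le\sigma/p=\lambda$ for every ordering. So Decide always rejects.

If $\mathrm{val}(I)=1$, then $\psi$ has exactly one solution with inverse-polynomial probability, by Fact 3. Fix such a $\psi$. By A.3, $P_\theta$ meets all the learner's promises. On samples from $P_\theta$, the learner would return an $\Upsilon$ with $C_\theta[\Upsilon]\ge\eta$, with probability at least $\eta$. The other two families have total probability $2\lambda$, so any such $\Upsilon$ has

$$C_{\rm main}[\Upsilon]\ge\eta-2\lambda=2\lambda .$$

The sample actually supplied is within total variation $\eta/2$ of $P_\theta^m$. So Decide accepts with probability at least $\eta/2$, given this $\psi$.

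Polynomially many repetitions give a one-sided-error algorithm for the NP-hard problem of Fact 2. Hence NP = RP. □

**Proof of Corollary 2.** Put $\eta=\min\{1/3,\ (1-\epsilon)/2,\ 1-\delta\}$. Suppose $P$ is $\theta$-unimodal and its peak has accuracy at least $1-\eta$. The peak is the only local optimum. The supposed learner therefore attains accuracy at least $1-\eta-\epsilon\ge\eta$, with probability at least $\eta$. It is an efficient $\eta$-learner that draws $\mathrm{poly}(s)$ samples, so Theorem 1 applies with $\alpha=2$. □
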